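# Exact Sampling Threshold of the Logarithmic Penalty for Low-Tubal-Rank Tensor Recovery From Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Concave singular value penalties are used in place of the t-product-induced tensor nuclear norm (t-TNN) because they appear to need fewer measurements. We determine exactly how many the logarithmic penalty $\log(1+x/\gamma)$ needs. Fix an $n_1\times n_2\times n_3$ tensor with $n_1\asymp n_2\to\infty$, tubal rank $o(n_1)$, and $\log n_3=o(n_1)$. Suppose that its $R$ nonzero Fourier-domain singular values $\sigma_{ij}$ are at most a fixed multiple of $\gamma$. Under Gaussian measurements, recovery by global minimization has a sharp phase transition at
$$(n_1+n_2)R+(\sqrt{n_1}+\sqrt{n_2})^2\sum_{i,j}(1+\sigma_{ij}/\gamma)^{-2}$$
measurements. Below this number, the tensor is not even a local minimizer. Above it, the tensor is the unique global minimizer, and recovery is robust to noise. The formula ranges from the t-TNN threshold down to the number of degrees of freedom. In the same dimensional regime, and with no condition on the singular values, we also prove that no concave penalty needs more measurements than the t-TNN, to leading order.

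**Index Terms**—Large deviations, log-det heuristic, low-tubal-rank tensor recovery, nonconvex optimization, phase transition.

## I. INTRODUCTION

Many multiway data sets have approximately low tubal rank in the sense of the tensor singular value decomposition (t-SVD) [2]. The convex way to recover such a tensor $\mathcal X_0$ from linear measurements is to minimize the t-TNN [3]. Wang *et al.* [1] proposed the generalized nonconvex model
$$\min_{\mathcal X}\ \Psi(\mathcal X)=\frac1{n_3}\sum_{i,j}\psi(\sigma_{ij}(\mathcal X)),\quad\text{s.t. }\Phi(\mathcal X)=\Phi(\mathcal X_0),\tag{1}$$
where $\psi$ is concave. Their experiments show larger recovery regions than that of the t-TNN. Their theory consists of null space conditions, and they left the sampling complexity as future work.

A null space condition concerns all low-rank tensors at once. An experimental phase diagram concerns one tensor and a random operator, and it is this second setting that we study. For a convex penalty, the threshold is decided by the descent cone at $\mathcal X_0$. For a concave penalty, that cone gives only a necessary condition, since a distant feasible tensor may have a smaller objective value.

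Our main result is that, for the logarithmic penalty in the low-rank regime, distant competitors do not raise the threshold. This holds however close the local threshold is to the number of degrees of freedom.

### A. Related Works

*1) Models:* The logarithmic penalty is the log-det heuristic of Fazel, Hindi, and Boyd [5]. General concave penalties were treated for matrices in [6] and for tensors in [1].

*2) Algorithms:* The guarantees for the reweighted methods of [1] and [6] concern critical points. Factorized tensor methods are analyzed in [8]. Romanov and Gavish [7] observed nearly optimal phase transitions for message passing with nonconvex shrinkage. We study the global minimizers of (1) and make no claim about computing them.

*3) Theories:* Nuclear norm thresholds are well understood [9]–[11], and $3r(n_1+n_2-r)n_3+1$ Gaussian measurements suffice for the t-TNN at tubal rank $r$ [4]. Rank minimization needs only one measurement more than the degrees of freedom [12].

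Between these extremes, the usual guarantees are uniform null space or restricted isometry conditions [1], [13]–[15]. Uniform comparisons need not survive in other settings. For example, $\ell_1$ can outperform $\ell_p$ on the vectors with a given support and sign pattern [16]. Precise nonconvex phase transitions have been studied by the replica method [17]. To our knowledge, no sharp Gaussian threshold for global log-det minimization has been proved, even for matrices.

### B. Our Contributions

All results assume Gaussian measurements and the dimensions in Assumption 1.

First, we find the sharp threshold of (1) for the logarithmic penalty when the ratios $\sigma_{ij}/\gamma$ are bounded by an arbitrary constant. The case $n_3=1$ covers matrices.

Second, we prove that the t-TNN sample size suffices for all concave penalties simultaneously, whatever the singular values are.

Third, we find the sharp threshold for every smooth concave penalty when the singular values are at most a quarter of its curvature scale.

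The lower bound is a dual certificate calculation of the kind familiar from convex recovery [10], [11]. The upper bound uses Stojnic's exponential form [18] of Gordon's inequality [19]. It requires exponential moments of spiked singular values, which we bound by a Brownian method in the spirit of Donati-Martin and Maïda [21]. See [22] for related large deviation results on Hermitian matrices. The decisive new step is Lemma 3, which controls the resulting exponent at every distance from $\mathcal X_0$.

### C. Organization

Section II gives notations and preliminaries. Section III describes the model, and Section IV states the guarantees. Section V concludes. All proofs are in the appendixes.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\sigma_{ij}(\mathcal X)$ be the $i$th largest singular value of the $j$th frontal slice after the discrete Fourier transform (DFT) along the third mode. Write $\sigma_{ij}=\sigma_{ij}(\mathcal X_0)$. If the Fourier slices of $\mathcal X_0$ have ranks $r_j$, then its tubal rank is $r=\max_jr_j$. Put
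$$R=\sum_jr_j,\qquad n=\frac{n_1+n_2}2,\qquad \eta=\frac{\sqrt{n_1}+\sqrt{n_2}}{\sqrt n}\in[\sqrt2,2].$$
Sums involving $\sigma_{ij}$ run over the $R$ nonzero values. The tensors with these slice ranks form a manifold whose tangent space $\mathbb T$ at $\mathcal X_0$ has dimension $\sum_jr_j(2n-r_j)$.

The tensor $\mathcal Z$ has independent standard normal entries, and $\chi_m$ is the norm of a standard normal vector in $\mathbb R^m$. The abbreviation w.h.p. means with probability tending to one.

### B. Gaussian Tools

Let $\Phi(\mathcal X)=(\langle\mathcal Z_\ell,\mathcal X\rangle)_{\ell\le m}$, where the $\mathcal Z_\ell$ are independent copies of $\mathcal Z$.

*Proposition 1 (Gordon [19]):*

1) Let $S$ be a set of unit tensors, let $W=\sup_{\mathcal H\in S}\langle\mathcal Z,\mathcal H\rangle$, and let $\xi$ be standard normal. Take $\Phi,\mathcal Z,\xi,\chi_m$ independent. Then $\inf_S\|\Phi(\mathcal H)\|_2+\xi$ stochastically dominates $\chi_m-W$.

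2) If $N$ is an $L$-Lipschitz seminorm, then $\min_{\|y\|_2=1}N(\Phi^*y)\ge\mathbb EN(\mathcal Z)-L(\sqrt m+u)$ with probability at least $1-e^{-u^2/2}$.

As in [18], part 1) gives, for $t>0$,
$$\mathbb P\Big\{\inf_S\|\Phi(\mathcal H)\|_2\le u\Big\}\le e^{tu-t^2/2}\,\mathbb Ee^{-t\chi_m}\,\mathbb Ee^{tW}.\tag2$$

We also use the Marchenko–Pastur law. Let $G$ be a real or complex $n_1\times n_2$ Gaussian matrix with entry variance $1/n$, and suppose that $n_i/n\to a_i$. Its Hermitian dilation is $\mathbf G=\begin{pmatrix}0&G\\G^*&0\end{pmatrix}$. For $x>2$, the traces of the diagonal blocks of $(x-\mathbf G)^{-1}$, divided by $n$, tend to limits $\zeta_1,\zeta_2$ with
$$\zeta_1(x-\zeta_2)=a_1,\qquad\zeta_2(x-\zeta_1)=a_2.$$
Thus $D=(x-\zeta_1)(x-\zeta_2)$ is the larger root of $x^2=D+2+a_1a_2/D$. Write $x=\vartheta+1/\vartheta$ with $\vartheta>1$. Since $a_1a_2\le1$,
$$D\ge\vartheta^2,\qquad\frac{\zeta_1+\zeta_2}2=x-\frac{D+1}x\le\frac1\vartheta.\tag3$$

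## III. GENERALIZED NONCONVEX MODEL UNDER GAUSSIAN SAMPLING

*Assumption 1:* We consider a sequence of deterministic nonzero tensors $\mathcal X_0$ such that $n\to\infty$, the ratio $n_1/n_2$ is bounded away from zero and infinity, $r=o(n)$, and $\log n_3=o(n)$. The operator $\Phi$ is Gaussian as above.

*Definition 1 (Admissible Penalty):* A function $\psi:[0,\infty)\to[0,\infty)$ is admissible if it is continuous, nondecreasing, concave, not identically zero, and $\psi(0)=0$.

This class contains the eight penalties listed in [1] and the t-TNN, for which $\psi(x)=x$.

*Definition 2 (Critical Sample Size):* If $\psi'(0)<\infty$, let $w_{ij}=\psi'_-(\sigma_{ij})/\psi'(0)\in[0,1]$, where $\psi'_-$ is the left derivative. Define
$$m_\psi=2nR+\eta^2n\sum_{i,j}w_{ij}^2.\tag4$$
For the t-TNN, this number is $m_{\rm TNN}=(2+\eta^2)nR$.

*Definition 3 (Stable Recovery):* Let $\mathcal D_\psi=\{\mathcal H:\Psi(\mathcal X_0+\mathcal H)\le\Psi(\mathcal X_0)\}$. Recovery by $\psi$ is $c$-stable if
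$$\|\Phi(\mathcal H)\|_2\ge c\sqrt{nR}\,\|\mathcal H\|_F\quad\text{for all }\mathcal H\in\mathcal D_\psi.\tag5$$

If (5) holds with $c>0$, then $\mathcal X_0$ is the unique global minimizer of (1).

## IV. THEORY GUARANTEES

Throughout this section,0 denotes the zero element, Assumption 1 holds, and $\varepsilon\in(0,1)$ is fixed. The penalty may depend on $n$.

*Theorem 1 (Sharp Threshold):* Let $\psi(x)=\log(1+x/\gamma)$, and assume that $\max\sigma_{ij}\le K\gamma$ for a fixed $K$. In this case
$$m_\psi=(n_1+n_2)R+(\sqrt{n_1}+\sqrt{n_2})^2\sum_{i,j}\Big(\frac\gamma{\gamma+\sigma_{ij}}\Big)^2 .$$

1) If $m\le(1-\varepsilon)m_\psi$, then w.h.p. $\mathcal X_0$ is not a local minimizer of (1).

2) If $m\ge(1+\varepsilon)m_\psi$, then w.h.p. recovery is $c$-stable, with $c=c(\varepsilon,K)>0$.

Table I evaluates the threshold for square slices when all nonzero singular values equal $\sigma$. The number of degrees of freedom is $(1-o(1))2nR$.

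**TABLE I. Measurements per Degree of Freedom**

| $\sigma/\gamma$ | $\to0$ (t-TNN) | $1$ | $3$ | $9$ |
|---|---|---|---|---|
| $m_\psi/(2nR)$ | $3$ | $1.5$ | $1.125$ | $1.02$ |

*Theorem 2 (All Concave Penalties):* No bound on the singular values is needed for the following statements.

1) Let $\psi$ be admissible, with $\psi'(0)<\infty$ and some $w_{ij}\ne0$. If $m\le(1-\varepsilon)m_\psi$, then w.h.p. $\mathcal X_0$ is not a local minimizer of (1).

2) If $m\ge(1+\varepsilon)m_{\rm TNN}$, then w.h.p. recovery is $c(\varepsilon)$-stable for all admissible $\psi$ simultaneously.

*Theorem 3 (Smooth Penalties):* Let $\psi$ be admissible, with $\psi'(0)<\infty$ and $\psi'$ Lipschitz with constant $\psi'(0)/\gamma$. If $\max\sigma_{ij}\le\gamma/4$, then both conclusions of Theorem 1 hold with $m_\psi$ given by (4).

Theorem 3 applies to the ETP, Geman, Laplace, MCP, and SCAD penalties of [1]. Robustness follows directly from (5) and the triangle inequality.

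*Corollary 1 (Robust Recovery):* Suppose that (5) holds and $\|b-\Phi(\mathcal X_0)\|_2\le\varepsilon_0$. Every $\mathcal X^\dagger$ with $\|b-\Phi(\mathcal X^\dagger)\|_2\le\varepsilon_0$ and $\Psi(\mathcal X^\dagger)\le\Psi(\mathcal X_0)$ satisfies
$$\|\mathcal X^\dagger-\mathcal X_0\|_F\le\frac{2\varepsilon_0}{c\sqrt{nR}}.$$

*Remark 1:* Theorem 1 is proved by sorting competitors according to their distance from $\mathcal X_0$. A Gaussian width bound excludes those that are near or very far. At intermediate distances we use (2), with $t$ matched to the distance. The hypothesis $\sigma_{ij}\le K\gamma$ makes this intermediate range compact after rescaling.

## V. CONCLUSION

Under Assumption 1 and for bounded $\sigma_{ij}/\gamma$, the true tensor becomes a local minimizer and the unique global minimizer of the logarithmic model at the same sample size, to leading order. That sample size is explicit. In the same dimensional regime, no concave penalty has a higher threshold than the t-TNN.

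We have not treated proportional rank or entrywise sampling. Outside the hypotheses of Theorems 1 and 3, we give bounds rather than an exact threshold.

## APPENDIX A: PROOF OF THE LOWER BOUND

In all appendixes we use the unitary DFT. This rescales the argument of $\psi$ and leaves the $w_{ij}$ unchanged. Inner products are then sums over slices. Up to conjugate symmetry, the slices of $\mathcal G=\mathcal Z/\sqrt n$ are independent real or complex Gaussian matrices with entry variance $1/n$.

We write $P(\mathcal X)=\sum_{i,j}P(\sigma_{ij}(\mathcal X))$ for a scalar function $P$. The symbols $\|\cdot\|_*$ and $\|\cdot\|$ denote the sum and the maximum of all singular values. By passing to subsequences, we may assume that $n_1/n$ converges. The stability constants will not depend on the subsequence.

We prove Theorem 2-1), which contains the lower bounds in Theorems 1 and 3. Normalize $\psi'(0)=1$. Let $U_j,V_j$ be the singular frames of $\mathcal X_0$. Let $\mathcal J$ and $\mathcal W$ have slices $U_jV_j^*$ and $U_j\operatorname{diag}(w_{ij})V_j^*$, respectively.

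The numbers $1-w_{ij}$ are nonnegative and nonincreasing in $i$. Concavity and von Neumann's trace inequality therefore give
$$\psi(\mathcal X)\le\text{const}+\|\mathcal X\|_*-\langle\mathcal J-\mathcal W,\mathcal X\rangle,$$
with equality at $\mathcal X_0$. If $\mathcal X_0$ is a local minimizer of (1), it minimizes this convex majorant on the feasible set. Hence some $y\in\mathbb R^m$ satisfies
$$\Pi_{\mathbb T}\Phi^*y=\mathcal W,\qquad\|\Pi_{\mathbb T^\perp}\Phi^*y\|\le1,\tag6$$
where $\Pi$ denotes orthogonal projection.

If $m<\dim\mathbb T$, the first equation is almost surely unsolvable. Otherwise its least-norm solution has norm distributed as $\|\mathcal W\|_F/\chi_{m-\dim\mathbb T+1}$. Since
$$m-\dim\mathbb T\le\eta^2n\|\mathcal W\|_F^2-\varepsilon m_\psi+o(nR),$$
w.h.p. every solution satisfies
$$\|y\|_2^2\ge\frac1{(1-\varepsilon/2)\eta^2n}.\tag7$$

Let $N(\mathcal X)$ be the average of the top $\lceil\delta n\rceil$ singular values of each slice of $\Pi_{\mathbb T^\perp}\mathcal X$, averaged over slices. This seminorm is $(\delta nn_3)^{-1/2}$-Lipschitz. For a small fixed $\delta$ and large $n$, the Marchenko–Pastur law gives $\mathbb EN(\mathcal Z)\ge(1-\varepsilon/10)\eta\sqrt n$.

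Since $m=o(n^2n_3)$, Proposition 1-2) shows that w.h.p.
$$\|\Pi_{\mathbb T^\perp}\Phi^*y\|\ge(1-\varepsilon/5)\eta\sqrt n\,\|y\|_2\quad\text{for all }y.$$
Together with (7), this contradicts (6). ∎

## APPENDIX B: A WIDTH CRITERION AND THE UPPER BOUNDS IN THEOREMS 2 AND 3

Put $\ell(y)=y+1/y$ for $y\ge1$, and $\ell(y)=2$ for $0\le y\le1$. Let $\mathcal G^\circ$ be $\mathcal G$ with the corner $U_jU_j^*\mathcal G^{(j)}V_jV_j^*$ removed from each slice.

*Lemma 1:* Fix $\delta>0$. W.h.p., simultaneously for all $\beta>0$ and all $j$,
$$\sigma_{ij}\Big(\frac{\mathcal G^\circ}{1+\delta}+\beta\mathcal X_0\Big)\le\begin{cases}\ell(\beta\sigma_{ij}),&i\le r_j,\\ \eta,&i>r_j.\end{cases}$$

*Proof:* We use the resolvent argument of [20]. Each event below fails with probability exponentially small in $n$, so a union bound over the slices is allowed.

The case $i>r_j$ follows from interlacing and $\|\mathcal G^{(j)}\|\le(1+\delta)\eta$.

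For $i\le r_j$, remove the first $i-1$ spikes and use interlacing again. It suffices to prove that, for every $\theta\ge1$,
$$\left\|\begin{pmatrix}\Theta&B\\C&G'\end{pmatrix}\right\|\le x:=(1+\delta)(\theta+1/\theta)\quad\text{whenever }\|\Theta\|\le\theta':=(1+\delta)\theta.$$
Here $B,C,G'$ are the three remaining Gaussian blocks of the slice.

Let $J=\begin{pmatrix}0&B\\C^*&0\end{pmatrix}$, and let $\mathbf G'$ be the dilation of $G'$. With the stated probability,
$$\|J(x-\mathbf G')^{-1}J^*-\operatorname{diag}(\zeta_2I,\zeta_1I)\|\le\delta/x\quad\text{for all }x\ge2(1+\delta).$$
Indeed, the Neumann series has a uniformly geometric tail. Each of its first finitely many terms concentrates, by the Hanson–Wright inequality conditional on $G'$, a net in dimension $2r_j=o(n)$, and concentration of the spectral measure.

Since $x\ge\theta'+(1+2\delta)/\theta'$, we have $\vartheta\ge\theta'+2\delta/\theta'$. By (3), $D\ge\theta'^2+4\delta$. Consequently
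$$(x-\zeta_1-\delta/x)(x-\zeta_2-\delta/x)\ge D-2\delta>\theta'^2 .$$
The Schur complement of $x-\mathbf G'$ in $x$ minus the full dilation is therefore positive definite. This proves the norm bound. ∎

Call a continuous function $P\ge0$ a *barrier* if $P(0)=0$ and $P(x)\ge\eta x-x^2/2$ for $x\ge0$. Define
$$v_P(y)=\sup_{x\ge0}\{\ell(y)x-x^2/2-P(x)\}+P(y)-y^2/2 .$$

For $\alpha\ge1$ and $\mathcal H\ne0$, put $\beta=\sqrt{2\alpha R}/\|\mathcal H\|_F$. Call $\mathcal H$ *$\alpha$-certified* if some barrier, which may depend on $\mathcal H$, satisfies
$$P(\beta(\mathcal X_0+\mathcal H))\le P(\beta\mathcal X_0),\qquad\sum_{i,j}v_P(\beta\sigma_{ij})\le\alpha R .$$

*Lemma 2:* If $m\ge(1+\varepsilon)2\alpha nR$, then w.h.p. $\|\Phi(\mathcal H)\|_2\ge c(\varepsilon)\sqrt{nR}\|\mathcal H\|_F$ for all $\alpha$-certified $\mathcal H$.

*Proof:* Put $\mathcal Y=\mathcal G^\circ/(1+\delta)+\beta\mathcal X_0$ and $\mathcal X=\beta(\mathcal X_0+\mathcal H)$. Since $\langle\mathcal G^\circ,\mathcal X_0\rangle=0$,
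$$\frac{\langle\mathcal G^\circ,\beta\mathcal H\rangle}{1+\delta}-\alpha R=\langle\mathcal Y,\mathcal X\rangle-\tfrac12\|\mathcal X\|_F^2-\tfrac12\|\beta\mathcal X_0\|_F^2 .$$
Add $P(\beta\mathcal X_0)-P(\mathcal X)\ge0$ to the right side, and apply von Neumann's inequality and Lemma 1. The indices $i>r_j$ contribute at most zero. The others contribute at most $\sum v_P(\beta\sigma_{ij})\le\alpha R$.

The removed corners of $\mathcal Z$ have expected squared norm $\sum r_j^2=o(nR)$. Thus w.h.p.
$$\frac{\langle\mathcal Z,\mathcal H\rangle}{\|\mathcal H\|_F}\le(1+2\delta)\sqrt{2\alpha nR}$$
for all certified $\mathcal H$. Take $\delta$ small and apply Proposition 1-1). ∎

*Proof of Theorem 2-2):* Every admissible $\psi$ is a nonnegative mixture of the functions $\min(x,t)$, $0<t\le\infty$. If $\mathcal H\in\mathcal D_\psi$, one of these functions therefore has no larger total at $\mathcal X_0+\mathcal H$ than at $\mathcal X_0$. Its $t$ may be taken finite.

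After rescaling by $\beta$, use the barrier
$$P(x)=\tau\min(x,t),\qquad\tau=\max\{\eta,\eta^2/(2t)\}.$$
Either $P$ is $\eta$-Lipschitz or $P\le\eta^2/2$. For $y\ge1$,
$$v_P(y)=1+\sup_{u\ge-y}\{u/y-u^2/2-P(y+u)+P(y)\}.\tag8$$
The expression in braces is at most $1/2$ for $u\ge0$ and at most $\eta^2/2$ for $u\le0$.

For $y\le1$, we have
$$\sup_x\{2x-x^2/2-P(x)\}\le\max\{(2-\eta)^2/2,\ 2-\tau t\},\qquad P(y)-y^2/2\le\min\{\eta^2/2,\ \tau t\}.$$
Since $\eta^2\ge2$, both cases give $v_P\le1+\eta^2/2$. Apply Lemma 2 with $\alpha=1+\eta^2/2$. ∎

*Proof of the upper bound in Theorem 3:* Let $g=\beta\gamma$ and $\tilde\psi(x)=\beta\psi(x/\beta)/\psi'(0)$. Then $\tilde\psi'$ is $1/g$-Lipschitz. The scaled singular values satisfy $y\le g/4$, so $w=\tilde\psi'(y)\ge3/4$. By Lemma 2, it suffices to find a barrier $P=\tau\tilde\psi$ with $v_P(y)\le1+\eta^2w^2/2$ for these $y$.

If $g\le4$, take $\tau=\max(2,4/g)$. Integrating $\tilde\psi'(x)\ge(1-x/g)_+$ gives $P(x)\ge2x-x^2/2$. Since $y\le1$,
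$$v_P(y)=P(y)-y^2/2\le3/2\le1+\eta^2w^2/2.$$

If $g>4$, take $\tau=\eta$, which gives a barrier. For $y\ge1$, put $a=1/(\eta wy)$, so that $\eta/g\le a\le1$. By (8),
$$v_P(y)-1\le\frac{\eta^2w^2(1-a)^2}{2(1-\eta/g)}\le\frac{\eta^2w^2}2 .$$
For $y\le1$, we have $P'(y)\ge1$, so $v_P(y)\le v_P(1)$. The bound follows because $w$ is nonincreasing. ∎

## APPENDIX C: INEQUALITIES FOR THE LOGARITHM

The function $A(g)=(1+g)\log(1+1/g)$ decreases from $\infty$ to $1$ on $(0,\infty)$. Define $g_*\in(2/3,1)$ by $A(g_*)=3/2$. For $0<g<g_*$, define $\kappa\in(0,1)$ by
$$-\frac{\log(1-\kappa)}\kappa+\frac12=A(g).\tag9$$
The left side increases from $3/2$ to $\infty$. It equals $A(g)+1/2$ at $\kappa=1/(1+g)$. Hence $\kappa$ is well defined and $\kappa g<1-\kappa$.

For $x\ge0$ and $y\ge1$, put
$$E_\kappa(x,y)=\frac1\kappa\log\Big(1+\kappa\frac{x-y}y\Big)-\frac{(x-y)^2}2-\tau\log\frac{x+g}{y+g}.$$
Define $E_0$ by replacing the first term with $(x-y)/y$. Then $E_\kappa\le E_0$. For $y\ge0$, also put
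$$w=\frac g{g+y},\qquad Q(y)=\tau\log(1+y/g)-y^2/2 .$$

*Lemma 3:*

1) Let $g<g_*$, let $\kappa$ satisfy (9), and let $\tau=1+g$. Then $E_\kappa(x,y)\le\frac12w^2(1-1/y)$ for all $x\ge0$ and $y\ge1$.

2) Let $g\ge g_*$ and $\tau=\max\{1+g,\ \max_{x\ge0}(x+g)(\eta-x)\}$. Then $P(x)=\tau\log(1+x/g)$ is a barrier, and $v_P(y)\le1+\eta^2w^2/2$ for all $y\ge0$.

*Proof:* In both parts, $1+g\le\tau\le(1+g)^2$. Let $\omega(x)=x+\tau/(x+g)$. For $y\ge1$,
$$E_0(x,y)=\int_x^y(\omega(s)-\ell(y))\,ds,\qquad\mu:=\omega(y)-\ell(y)=w\Big(\frac{\tau-1}g-\frac1y\Big)\ge0 .$$
As $\omega$ is nondecreasing on $[1,\infty)$, we have $E_0(x,y)\le0$ for $x\ge y$.

Suppose that $x_0\in[0,1]$ and $\varrho:=1-\tau/((x_0+g)(y+g))>0$. Then $\omega(s)\le\omega(y)-\varrho(y-s)$ on $[x_0,y]$. Therefore
$$E_\kappa(x,y)\le E_0(x,y)\le\frac{\mu^2}{2\varrho}\qquad(x\ge x_0).\tag{10}$$

Next, the function $(x+g)\partial_xE_\kappa$ equals
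$$\frac{x+g}{\kappa x+(1-\kappa)y}+(y-x)(x+g)-\tau.$$
It is concave in $x$, because $\kappa g\le(1-\kappa)y$. If $\omega(x_0)\le2$, it is nonnegative at $x_0$. In that case, the maximum of $E_\kappa(\cdot,y)$ on $[0,x_0]$ is attained at an endpoint. The same holds for $\kappa=0$. It therefore suffices to choose such an $x_0$ and to bound (10) and the value at $x=0$.

*Part 1).* Take $x_0=1$. Then $\omega(1)=2$, $\mu=w(1-1/y)$, and $\varrho=1-1/(y+g)>1-1/y$. Thus (10) gives the required bound. The function $Q$ is maximal at $1$, so (9) gives
$$E_\kappa(0,y)=\kappa^{-1}\log(1-\kappa)+Q(y)\le0 .$$

*Part 2).* The barrier property follows from $P'(x)\ge\eta-x$. Since $Q$ increases on $[0,1]$, it suffices to consider $y\ge1$. There, $v_P(y)=1+\sup_xE_0(x,y)$. We distinguish three cases.

*Case (a): $\tau=1+g$.* The choice $x_0=1$ bounds (10) by $w^2/2$. Also, $E_0(0,y)\le A(g)-3/2\le0$.

*Case (b): $g\ge\eta$ and $\tau=\eta g$.* Take $x_0=0$. Then $\mu=\eta w(1-a)$, where
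$$1\ge a=\frac{y+g}{\eta gy}\ge\frac4{\eta(y+g)}\ge\frac\eta{y+g}=1-\varrho .$$
Hence (10) is at most $\eta^2w^2/2$.

*Case (c): $g\le\eta$ and $\tau=(\eta+g)^2/4$.* Take $x_0=(\eta-g)/2$, for which $\omega(x_0)=\eta$. Since $(\tau-1)/g\le3\eta/4$,
$$\mu\le\eta w\,\frac{3y-2}{4y}.$$
Since $2/3\le g\le2$,
$$\varrho\ge\frac{2y+g-2}{2y+2g}\ge\min\Big\{\frac{3y-2}{3y+2},\frac y{y+2}\Big\}\ge\Big(\frac{3y-2}{4y}\Big)^2 .$$
Again (10) is at most $\eta^2w^2/2$.

It remains to treat $x=0$. Put $u=y-1$, $w_1=g/(1+g)$, and $C_g=3/2-A(g)\ge0$. Direct expansion gives $\tau-1-g\le\eta^2g^2/16$. Using concavity of the logarithm and $\eta^2/4\le1$, we obtain
$$E_0(0,y)\le\frac{\eta^2}4\Big[\frac{g^2}4\log(1+y/g)-C_g-\frac{u^2}2\Big].$$
Replace $\log(1+y/g)$ and $w^2$ by their tangents at $y=1$. The bracket minus $2w^2$ is then at most
$$\frac{g^2}4\log(1+1/g)-C_g-2w_1^2+w_1\Big(\frac g4+\frac{4g}{(1+g)^2}\Big)u-\frac{u^2}2 .$$
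The last two terms total at most $9w_1^2/8$. So it suffices to prove
$$(1+g)A(g)\le\frac72+\frac{4C_g}{w_1^2}.$$
For $g\le1$, the left side is at most $3$. For $1\le g\le2$, it is at most $6\log2<4.2$, while $4C_g/w_1^2\ge9(3/2-2\log2)>1$. ∎

## APPENDIX D: EXPONENTIAL MOMENTS OF SPIKED SINGULAR VALUES

Let $G$ be as in Section II, with $d=1$ in the real case and $d=2$ in the complex case. Put $f(s)=s^2/2+\log s$.

*Lemma 4:* Fix $\nu\in(0,1)$ and $\lambda,\epsilon,K'>0$. Let $\phi$ be continuous on $[0,\infty)$, with $\phi(0)=0$ and
$$\phi(z)\ge(1+\lambda)z^2/2,\qquad\phi(z)\ge f(\nu+z)-f(\nu)+\epsilon z .\tag{11}$$
For $\bar t=\max(t,\nu)$, define
$$F(x)=\sup_{z\ge0}\{xz-\phi(z)\},\qquad\Gamma(t)=\sup_{z\ge0}\{f(\bar t+z)-f(\bar t)-\phi(z)\}.$$
Uniformly over matrices $M$ of rank $k\le r$ with singular values $t_1\ge\dots\ge t_k$ at most $K'$,
$$\log\mathbb E\exp\Big(dn\sum_iF(\sigma_i(M+G))\Big)\le dn\sum_{i\le k}\Gamma(t_i)+k\,o(n)+O(e^{-cn}).$$

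*Proof:* *Step 1: A rough bound.* For $z\ge0$,
$$\mathbb Ee^{dnz\sigma_1(G)}\le e^{dn(f(\nu+z)-f(\nu))}.\tag{12}$$
In the real case, Slepian's inequality bounds the left side by $e^{-nz^2/2}\prod_{i=1}^2\mathbb Ee^{\sqrt n z\chi_{n_i}}$. Inserting $\sqrt n\chi\le\chi^2/(2s)+ns/2$ with $s=\nu+z$ gives (12). In the complex case, the bidiagonal model [24] is dominated entrywise by that of a real $2n_1\times2n_2$ matrix with entry variance $1/(2n)$. So (12) holds there too.

Next, for nonnegative nondecreasing functions $F_i$,
$$\mathbb Ee^{\sum_iF_i(\sigma_i(G))}\le\prod_i\mathbb Ee^{F_i(\sigma_1(G))}.\tag{13}$$
To see this, note that the density of the ordered squared singular values $y_i$ is $\prod_{i<j}(y_i-y_j)_+^d$ times one-variable factors. It is log-supermodular and hence satisfies the FKG inequality [23]. Given $y_1$, the other values have the law for an $(n_1-1)\times(n_2-1)$ matrix, reweighted by the decreasing function $\prod_{i>1}(y_1-y_i)_+^d$. They are stochastically smaller than under the unweighted law. Induction proves (13).

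Let $F_0(x)=\sup_{z\ge0}\{xz-f(\nu+z)+f(\nu)\}$. By (12), $dnF_0(\sigma_1(G))$ is stochastically dominated by a standard exponential variable. By (11),
$$F(x)\le F_0(x-\epsilon),\qquad F(x)\le\frac{x^2}{2(1+\lambda)}.$$
The convex function $F_0$ vanishes near zero and is asymptotic to $x^2/2$. Thus there is $p>1$ with $p^2<1+\lambda$ and $p^2F\le F_0$. Moreover, $F_0$ is bounded away from zero on $\{F>0\}$. It follows that
$$\mathbb Ee^{pdnF(\sigma_1(G))}\le1+Ce^{-cn},\qquad\mathbb Ee^{pdnF(\sigma_1(G)+K')}\le e^{Cn}.$$
Since $F$ is convex and nondecreasing, Ky Fan's inequalities and (13) give
$$\mathbb E\exp\Big(pdn\sum_iF(\sigma_i(M+G))\Big)\le e^{Ckn}(1+Ce^{-cn})^{n}.\tag{14}$$
This proves the case $k=0$. From now on, assume $k\ge1$.

*Step 2: A scalar control problem.* For $s\in[0,1]$, let
$$e(s)=\begin{cases}\nu+s/\nu,&s\le\nu^2,\\2\sqrt s,&s\ge\nu^2.\end{cases}$$
For $x\ge e(s)$, write $x=\vartheta+s/\vartheta$ with $\vartheta\ge\sqrt s$, and set $b(s,x)=1/\vartheta$. For $x<e(s)$, set $b(s,x)=b(s,e(s))$. This drift is bounded, continuous, and nonincreasing in $x$. Its forward flow preserves order and does not increase distances. The curve $e$ is one of its trajectories.

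Consider paths $\dot X=b(s,X)+u$ with controls $u\ge0$. For $t\ge\nu$ and $z\ge0$, we claim that
$$\Lambda(z,t):=\sup_{u,\ X(0)=t}\Big\{zX(1)-\frac12\int_0^1u^2\Big\}\le f(t+z)-f(t).\tag{15}$$
These paths stay above $e$. There, $\Omega=\log\vartheta+s/(2\vartheta^2)$ satisfies $\Omega_x=b$ and $\Omega_s=-b^2/2$. Hence $u^2/2=\dot X^2/2-d\Omega/ds$, and
$$\Lambda(z,t)\le\sup_{x\ge2}\{zx-(x-t)^2/2+\Omega(1,x)\}-\log t .$$
If $t+z\ge1$, the concave expression in braces is maximal at $\vartheta=t+z$, which gives (15). If $t<1$, then (15) holds at both ends of $0\le z\le1-t$. On this interval its left side is convex and its right side is concave, so it holds throughout.

Fix $0<\delta\le\epsilon/2$ and define
$$h_0(s,x)=\sup_{u,\ X(s)=x}\Big\{F(X(1)+2\delta)-\frac12\int_s^1u^2\Big\}.$$
The growth bound on $F$ restricts near-optimal controls to energy $O(1+x^2)$. Thus $h_0$ is nonnegative and locally Lipschitz, with $0\le\partial_xh_0\le C(1+|x|)$. Testing constant controls over short intervals gives, almost everywhere,
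$$\partial_sh_0+b\,\partial_xh_0+\tfrac12(\partial_xh_0)^2\le0 .\tag{16}$$

By (11) and (15), $h_0(0,\nu)=0$. Following the trajectory $e$ shows that $h_0(s,x)=0$ for $x\le e(s)$. Also, $h_0(0,t)\le\Gamma(t)+C\delta$ for $t\le K'$.

Let $h(s,x)$ be a smooth weighted average of $h_0(s,x-y)$ over $y\in[\delta,2\delta]$. By Jensen's inequality and the monotonicity of $b$, the function $h$ also satisfies (16). It vanishes for $x\le e(s)+\delta$, and
$$h(1,x)\ge F(x),\qquad h(0,t)\le\Gamma(t)+C\delta,\qquad|h_x|+|h_{xx}|\le C_\delta(1+x).$$

*Step 3: Itô's formula.* Let $B_s$ be a matrix Brownian motion with $B_1=G$. Put $Y_s=M+B_s$ and $H(s,Y)=\sum_ih(s,\sigma_i(Y))$. This function is smooth in $Y$ and locally Lipschitz in $s$.

Write $h_i'=h_x(s,\sigma_i)$ and $h_i''=h_{xx}(s,\sigma_i)$, where $\sigma_i=\sigma_i(Y_s)$. The spectral divergence formula [25] gives
$$\Delta H=\sum_ih_i''+(d|n_1-n_2|+d-1)\sum_i\frac{h_i'}{\sigma_i}+d\sum_{i<j}\Big(\frac{h_i'-h_j'}{\sigma_i-\sigma_j}+\frac{h_i'+h_j'}{\sigma_i+\sigma_j}\Big).$$

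Let $\bar\sigma=\mathbb E\sigma(G)$. Its entries are at most $2$, by (12) with $\nu=1$ and $z\downarrow0$. Its empirical law has the Marchenko–Pastur limit. Put
$$\Xi_s=\|\sigma(B_s)-\sqrt s\,\bar\sigma\|_2,\qquad N_s=\Xi_s+K'\sqrt k.$$
Mirsky's inequality gives $\|\sigma(Y_s)-\sqrt s\,\bar\sigma\|_2\le N_s$.

Call an index *high* if $\sigma_i>2\sqrt s+\delta/2$, and *low* otherwise. Then $\sum_{\rm high}(1+\sigma_i)\le C_\delta N_s^2$, and $h_i'=h_i''=0$ at low indices. In $\Delta H/(2dn)$, the pairs of high indices contribute at most $C_\delta N_s^4/n$. The terms $h_i''$ and $(d-1)h_i'/\sigma_i$ contribute at most $C_\delta N_s^2/n$.

For $x=\sigma_i\ge e(s)+\delta$, the remaining coefficient of $h_i'\ge0$ is
$$\frac1{2n}\Big(\frac{|n_1-n_2|}x+\sum_{j\ {\rm low}}\frac{2x}{x^2-\sigma_j^2}\Big)\le b(s,x)+\frac{o(1)+C_\delta N_s/\sqrt n}x .$$
To obtain this bound, extend the sum to all $j$ after capping $\sigma_j$ at $2\sqrt s+\delta/2$. Each summand is then $C_\delta/x$-Lipschitz. Replace $\sigma(Y_s)$ by $\sqrt s\,\bar\sigma$ and apply (3). The $o(1)$ term is deterministic and uniform in $s$ and $x$.

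Combining these estimates with (16),
$$\partial_sH+\frac{\Delta H}{2dn}+\frac12\|\nabla H\|_F^2\le I_s:=C_\delta N_s^2\Big(o(1)+\frac{N_s}{\sqrt n}+\frac{N_s^2}n\Big).$$
By Itô's formula, $\exp\big(dnH(s,Y_s)-dn\int_0^sI_{s'}\,ds'\big)$ is a supermartingale.

*Step 4: Removing the error.* Let $\Xi=(\int_0^1\Xi_s^4\,ds)^{1/4}$. Gaussian concentration of each singular value gives $\mathbb E\Xi\le C$. Also, $\Xi$ is $(dn)^{-1/2}$-Lipschitz in the Cameron–Martin norm of the underlying standard Brownian motion. Thus, for large $L$,
$$\mathbb P\{\Xi>L\sqrt k\}\le e^{-nL^2k/8}.$$
By Hölder's inequality and (14), this event contributes at most $1$ to the expectation in the lemma when $L$ is a large constant.

On its complement, $\int_0^1I_s\,ds=o(k)$, because $k=o(n)$. The supermartingale bounds that contribution by
$$\exp\Big(dn\sum_{i\le k}\Gamma(t_i)+C\delta kn+o(kn)\Big).$$
Since $\Gamma\ge0$ and $\delta$ is arbitrarily small, the lemma follows. ∎

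## APPENDIX E: PROOF OF THE UPPER BOUND IN THEOREM 1

Put
$$\alpha_0=\frac{m_\psi}{2nR}=\frac1R\sum_{i,j}\Big(1+\frac{\eta^2w_{ij}^2}2\Big)\in[1,3].$$
For $l=1,2$ and nonzero $\mathcal H\in\mathcal D_\psi$, define
$$\alpha_l=(1+l\varepsilon/3)\alpha_0,\qquad g_l(\mathcal H)=\frac{\gamma\sqrt{2\alpha_lR}}{\|\mathcal H\|_F}.$$

*Step 1: Near and very far competitors.* Let $g=g_2(\mathcal H)$. The scale in Lemma 2 is then $\beta=g/\gamma$. For $P(x)=\tau\log(1+x/g)$, we have
$$P(\beta x)=\tau\psi(x),\qquad\frac g{g+\beta\sigma_{ij}}=w_{ij}.$$
If $g\ge g_*$, Lemma 3-2) shows that $\mathcal H$ is $\alpha_2$-certified.

Choose $g_0=g_0(K)\in(0,g_*)$ so that $Kg_0\le1$ and $4\log(1+K)\le\log(1+2/g_0)$. If $g\le g_0$, take $\tau=4/\log(1+2/g)$. Concavity gives
$$P(x)\ge\min(2x,4)\ge2x-x^2/2.$$
Hence $v_P(y)\le P(y)\le1$ for $y\le Kg$, and $\mathcal H$ is again $\alpha_2$-certified.

Lemma 2 proves (5) for both groups. For every remaining $\mathcal H$, the number $g_1(\mathcal H)$ lies in
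$$\mathcal I=\sqrt{\alpha_1/\alpha_2}\,[g_0,g_*].$$
This compact subset of $(0,g_*)$ depends only on $\varepsilon$ and $K$.

*Step 2: An exponential moment at one distance.* Fix $g\in\mathcal I$, and let $\kappa$ solve (9). Put
$$\lambda=\frac{1-\kappa}\kappa,\qquad\theta=\frac1{\sqrt{\lambda(1+\lambda)}},\qquad\nu=\lambda\theta=\sqrt{1-\kappa},\qquad V=-\log(1-\kappa).$$
Then $\lambda\theta^2=\kappa\le V$. Let $\beta=g\theta/\gamma$, $\mathcal A=\beta\mathcal X_0$, and
$$P(z)=\kappa(1+g)\log\Big(1+\frac z{g\theta}\Big),\qquad q(z)=P(z)-\frac{\lambda z^2}2 .$$
By (9), $\max q=q(\theta)=V$. For $y\ge1$ and $z=\theta x$, direct substitution gives
$$q(\theta y)+f(\nu y+z)-f(\nu y)-\frac{1+\lambda}2z^2-P(z)=V+\kappa E_\kappa(x,y),\tag{17}$$
where $\tau=1+g$ in $E_\kappa$.

For a small $\delta>0$, set $\phi(z)=(1+\lambda)z^2/2+(1+\delta)P(z)$. By (17) at $y=1$,
$$\phi(z)-f(\nu+z)+f(\nu)=\delta P(z)-\kappa E_\kappa(z/\theta,1).$$
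The function $-E_\kappa(\cdot,1)$ is nonnegative by Lemma 3-1), and it grows quadratically. So (11) holds for some $\epsilon>0$.

The singular values of $\mathcal A$ are $\theta y_{ij}$, where $y_{ij}=g\sigma_{ij}/\gamma\le Kg$. We claim that
$$q(\theta y_{ij})+\Gamma(\nu y_{ij})\le V+\kappa w_{ij}^2/2\le V(1+\eta^2w_{ij}^2/2).\tag{18}$$
For $y_{ij}\ge1$, this follows from (17) and Lemma 3-1). For $y_{ij}\le1$, it follows from $\Gamma(\nu y_{ij})=0$ and $q\le V$.

Define the nonnegative random variable
$$L=\sup_{\mathcal X}\Big\{\langle\mathcal G,\mathcal X-\mathcal A\rangle-\frac{1+\lambda}2\|\mathcal X-\mathcal A\|_F^2-(1+\delta)\big(P(\mathcal X)-P(\mathcal A)\big)\Big\}.$$
Expand the square, and absorb the factor $e^{-n\langle\mathcal G,\mathcal A\rangle}$ by shifting $\mathcal G$ to $\mathcal G-\mathcal A$. Von Neumann's inequality then gives
$$\mathbb Ee^{nL}\le e^{n(q(\mathcal A)+\delta P(\mathcal A))}\ \mathbb E\exp\Big(n\sum_{i,j}F\big(\sigma_{ij}(\mathcal G+\lambda\mathcal A)\big)\Big).$$
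The last expectation factors over real slices ($d=1$) and conjugate pairs ($d=2$). Lemma 4, inequality (18), and $\log n_3=o(n)$ yield
$$\log\mathbb Ee^{nL}\le nR\big(V\alpha_0+O(\delta)+o(1)\big).\tag{19}$$
Here and below, the constants in $O(\delta)$ depend only on $g$ and $K$.

*Step 3: Excluding a shell.* Keep only $m_1=\lfloor2\alpha_1nR\rfloor$ measurements. Discarding the others can only decrease $\|\Phi(\mathcal H)\|_2$. Let
$$S=\Big\{\frac{\mathcal H}{\|\mathcal H\|_F}:\ \mathcal H\in\mathcal D_\psi\setminus\{0\},\ \Big|\frac g{g_1(\mathcal H)}-1\Big|<\delta\Big\},\qquad t=(1-\delta)\theta\sqrt{m_1}.$$
For these $\mathcal H$, the quantity $\beta\|\mathcal H\|_F$ is within a factor $1\pm\delta$ of $\theta\sqrt{2\alpha_1R}$. In particular, $t\le\sqrt n\,\beta\|\mathcal H\|_F$.

Substitute $\mathcal X=\mathcal A+\beta\mathcal H$ in the definition of $L$. Since $P(\mathcal X)\le P(\mathcal A)$, the supremum $W$ in Proposition 1 satisfies
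$$tW\le nL+(1+\lambda)(1+\delta)^2\theta^2\alpha_1nR .\tag{20}$$

Laplace's method for the chi density gives
$$\frac1{m_1}\log\mathbb Ee^{-t\chi_{m_1}}=\sup_{v>0}\Big\{-\theta\sqrt v-\frac{v-1-\log v}2\Big\}+O(\delta)+o(1).$$
The supremum is attained at $v=1-\kappa$ and equals $-(\kappa+V)/2$.

Insert this estimate, (19), and (20) into (2), with $u=\delta\sqrt{nR}$. Using $\lambda\theta^2=\kappa$, we get
$$\begin{aligned}\frac1{nR}\log\mathbb P\Big\{\inf_S\|\Phi(\mathcal H)\|_2\le\delta\sqrt{nR}\Big\}&\le\kappa\alpha_1-(\kappa+V)\alpha_1+V\alpha_0+O(\delta)+o(1)\\&\le-\varepsilon V/3+O(\delta)+o(1).\end{aligned}$$
For a sufficiently small $\delta=\delta(g,\varepsilon,K)$, the probability tends to zero.

Thus every $g\in\mathcal I$ has an open neighborhood such that, w.h.p., (5) holds for all $\mathcal H$ with $g_1(\mathcal H)$ in that neighborhood. Finitely many of these neighborhoods cover $\mathcal I$. Together with Step 1, this proves (5) on all of $\mathcal D_\psi$. ∎
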